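# The Sharp Limit of Multiple Descent in Dot-Product Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

For data drawn uniformly from a high-dimensional sphere, the learning curve of dot-product kernel regression can peak at every scale $m\propto d^r$, and a ridge $\lambda$ removes all but about $\log(1/\lambda)$ of the peaks. We determine how far this picture extends when the data distribution is arbitrary. For normalized kernels and labels, the largest possible number of peaks of height $\eta$ in the mean test error is
$$\eta^{-\pi/(2\arctan\sqrt\lambda)+o(1)}\qquad\text{as }\eta\to0 .$$
The upper bound is non-asymptotic and holds for every bounded kernel and every distribution. The lower bound is an explicit construction with bounded, noiseless labels, and the dot-product kernel can be prescribed in advance. As $\lambda\to0$, the largest number of peaks of height one is $\exp(\Theta(\lambda^{-1/2}\log(1/\lambda)))$.

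## 1 Introduction

Learning curves are used to decide whether more data is worth collecting, and such decisions usually presume that more data helps. The double-descent phenomenon [2] shows that it need not, and kernel methods can ascend and descend several times [3]. Regularization is the standard remedy. It is therefore natural to ask how much non-monotonicity can survive a given amount of regularization.

Xiao, Hu, Misiakiewicz, Lu and Pennington [1] give a precise account for dot-product kernels and uniform data on the sphere. They compute the test error in every regime $m\propto d^r$ and find a peak near $d^r/r!$. Its height is set by an effective regularization, to which the unlearned frequencies contribute. They also show how to choose the number of peaks by choosing the ridge: in their experiment, one more peak appears each time $\lambda$ is divided by $100$. They name the uniform distribution as the first limitation of their results.

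Later work gives non-asymptotic versions of these formulas under concentration assumptions [4] and treats anisotropic data [5]. Examples of non-monotone risk appear in [6, 7]. Arbitrarily many peaks can be produced as the model size varies [8, 9], and [10] relates multiple descent to the zero pattern of the design. To our knowledge, none of these works bounds the number of sample-wise peaks at a fixed ridge uniformly over distributions, or identifies how fast that number can grow.

In this work, we do both. The ridge still controls the number of peaks for arbitrary data, but far more weakly than on the sphere.

### 1.1 Contributions

We establish the following.

1. The effective regularization of [1] has an exact counterpart for every distribution and sample size. It is an operator that decreases with $m$ (Theorem 1).
2. A distribution-free bound on the oscillation of the learning curve (Theorem 2).
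3. An example attaining the exponent of this bound for every $\lambda>0$ (Theorem 3 and Corollary 1).
4. The same conclusions for convolutional kernels (Section 5).

As in [1], the ridge is held fixed while $m$ varies.

## 2 Notation and Setup

A *problem* consists of a law $\mu$ for a pair $(x,y)$ and a kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a measurable map into a separable Hilbert space. We always normalize so that
$$K(x,x)\le1,\qquad \mathbb E y^2\le1 .$$
Given $m$ iid samples $(X,Y)$ and $\lambda>0$, the predictor and its mean test error are
$$\hat f_m(x)=K(x,X)\big(K(X,X)+\lambda I_m\big)^{-1}Y,\qquad \mathrm{Err}(m)=\mathbb E\big(y-\hat f_m(x)\big)^2 .$$
The expectation is over the training set and an independent test pair.

A *peak of height $\eta$* is a triple $m<m'<m''$ with
$$\mathrm{Err}(m')\ge\max\{\mathrm{Err}(m),\mathrm{Err}(m'')\}+\eta .$$
When we count peaks, the intervals $(m,m'')$ must be disjoint. Let $\mathcal N(\lambda,\eta)$ be the supremum, over all problems, of the number of peaks of height $\eta$.

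A *profile* is a function $h(t)=\sum_{k\ge1}\hat h_k^2t^k$ with $h(1)=1$, $\hat h_1\ne0$ and $h'(1)<\infty$. It defines the kernel $h(x^\top x')$ on the unit sphere $\mathbb S_{d-1}$. It also defines the kernel $\sum_k\hat h_k^2P_k(x^\top x')$ used in [1], where $P_k$ is the Legendre polynomial in $d$ dimensions.

Throughout, $C$ denotes an absolute constant, and
$$\kappa=1+\frac1\lambda,\qquad \gamma=\frac2\pi\arctan\sqrt\lambda\in(0,1),\qquad\text{so that}\qquad \kappa\sin^2\frac{\pi\gamma}2=1. \tag{1}$$

## 3 Structure of the Empirical Kernel and the Effective Regularization

On the sphere, the frequencies above $r$ act on the sample as a multiple of the identity. They turn the ridge into $\lambda+\hat h_{>r}^2$, which decreases from $1+\lambda$ to $\lambda$ as the sample grows [1]. Our first result shows that this range and this monotonicity require no concentration.

Regard $y$ as an element of $L^2(\mu)$, and let $\Sigma$ be the integral operator of $K$ on $L^2(\mu)$.

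**Theorem 1.** *For every problem there are self-adjoint operators on $L^2(\mu)$,*
$$(1+\lambda)I\succeq D_1\succeq D_2\succeq\cdots\succeq\lambda I,$$
*such that for every $m\ge1$,*
$$\frac1m\,\mathbb E\,Y^\top\big(K(X,X)+\lambda I_m\big)^{-1}Y=\big\langle y,(m\Sigma+D_m)^{-1}y\big\rangle,\qquad \mathbb E\hat f_m=m\Sigma(m\Sigma+D_m)^{-1}y .$$

A scalar, approximate version of the second formula appears in [11].

*Sketch of Proof.* In the dual problem, fix the conditional mean $a$ of the dual coefficients. Define $\langle a,D_ma\rangle$ as the least cost of coefficients with that mean. Averaging the optimal coefficients over subsamples can only lower this cost. Variational definitions of this type are standard in stochastic homogenization [12], and the averaging step uses the variance-drop lemma of [13]. See Appendix B. ∎

## 4 Number of Peaks in Dot-Product Kernel Regression

We first limit the oscillation of any learning curve.

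**Theorem 2.** *For every problem, every $J\ge1$ and all sample sizes $m_0<\dots<m_J$,*
$$\sum_{j=1}^J\big|\mathrm{Err}(m_j)-\mathrm{Err}(m_{j-1})\big|\le C\kappa^4\log^{10}(8\kappa J)\;J^{1-\gamma}.$$

The following example shows that the exponent is optimal.

**Theorem 3.** *Fix a profile $h$, either of its two kernels, and $\lambda>0$. For every $n\ge n_0(\lambda)$ there are a dimension $d$, a finitely supported distribution on $\mathbb S_{d-1}$ and noiseless labels $y=f(x)\in[-1,1]$ whose learning curve has $n$ peaks of height*
$$\frac{n^{-\gamma}}{6400\,\lambda(1+\lambda)} .$$
*For $\lambda\le1$, $n_0$ can be taken to be an absolute constant.*

**Corollary 1.** *For every $\lambda>0$,*
$$\lim_{\eta\to0}\frac{\log\mathcal N(\lambda,\eta)}{\log(1/\eta)}=\frac{\pi}{2\arctan\sqrt\lambda}.$$
*Moreover, $\log\mathcal N(\lambda,1)=\Theta\big(\lambda^{-1/2}\log(1/\lambda)\big)$ as $\lambda\to0$. Both statements remain true if the kernel is required to have a given profile.*

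*Proof.* A family of $n$ peaks of height $\eta$ uses at most $3n$ sample sizes and has variation at least $2n\eta$. Theorem 2 gives
$$\eta\,n^\gamma\le C\kappa^4\log^{10}(24\kappa n).$$
Taking logarithms yields both upper bounds, since $\gamma\sim\frac2\pi\sqrt\lambda$ as $\lambda\to0$. For the lower bounds, take $n=\lfloor(6400\lambda(1+\lambda)\eta)^{-1/\gamma}\rfloor$ in Theorem 3. ∎

### 4.1 Interpretations

**The Sphere.** Consider the limiting curve $\mathrm B_r+\mathrm V_r$ of [1, Theorem 2], and put $\zeta_r=\hat h_r^2/(\lambda+\hat h_{>r}^2)$. The bias is nonincreasing in $m$. The inequality $u/(1+u)^2\le1/4$ gives $\mathrm V_r\le\zeta_r/4$. Hence the top of a peak of height $\eta$ lies in a regime with $\zeta_r\ge4\eta$.

Each regime carries a bounded number of peaks, because the formulas are algebraic of bounded degree. Since $\prod_r(1+\zeta_r)=\kappa$, the limiting curve has at most
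$$C\,\frac{\log(1+1/\lambda)}{\log(1+4\eta)}$$
peaks of height $\eta$. For $\eta=1$, changing only the data raises the count from logarithmic in $1/\lambda$ to more than exponential in $\lambda^{-1/2}$.

**The Exponent.** The exponent $1/\gamma$ equals $3/2$, $2$ and $3$ at $\lambda=3$, $1$ and $1/3$. It exceeds one for every $\lambda$. Thus no fixed ridge, however large, bounds the total ascent of the learning curve uniformly over distributions.

**The Mechanism.** In the example, the data is a mixture of populations. While a population is undersampled, its points can be fitted individually, and it has weight $1/\kappa$ in the fit of the shared features. Once it is densely sampled, its weight becomes $1$. Kernel regression therefore performs weighted least squares, with increasing weights, on an increasing family of subspaces. Both processes are monotone, and the peaks come from their failure to commute.

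### 4.2 Proof Sketch

**Upper bound.** By Theorem 1, $a_j=(m_j\Sigma+D_{m_j})^{-1}y$ solves an equation with one increasing and one decreasing coefficient. We pair this equation with a fractional difference of $a$ in the index $j$, of order $\rho$. The increasing coefficient contributes a nonnegative term. So does the decreasing one, provided $\kappa\sin^2(\pi\rho/2)<1$. This last step is a form of the Helson–Szegő estimate for the angle between past and future [14].

The result bounds the oscillation of the training objective. We then recover the test error by differentiating in the weights of the samples. See Appendix C.

**Lower bound.** We solve a family of weighted least-squares problems in closed form, using the Markov–Krein (Cifarelli–Regazzini) identity [15]. The solution at time $t$ has a power singularity at the population whose weight changes next. A block of populations of size $1/J$ therefore carries a fraction of order $J^{-\gamma}$ of the objective. See Appendix D.

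The construction was suggested by the adversary bound for quantum ordered search [16, 17], whose extremal sequences decay like an inverse square root. A similar arctangent exponent occurs for elliptic equations of given contrast [18]. No result of these three papers is used.

## 5 Convolutional Kernels

Let an input consist of $p$ patches in $\mathbb S_{d_0-1}$. The one-hidden-layer kernel of [1] averages a dot-product kernel over the patches. A deep NNGP kernel with non-overlapping filters alternates such averages with functions $h_1,\dots,h_L$, which we take to be profiles.

**Corollary 2.** *Corollary 1 holds for any such architecture, with $d_0$ unrestricted.*

*Proof.* Theorem 2 applies to all normalized kernels. On inputs whose patches are all equal, the kernel reduces to the dot-product kernel of $h_L\circ\dots\circ h_1$. This is again a profile, so Theorem 3 applies. ∎

## 6 Conclusion

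We have determined the exact exponent for the number of peaks that survive a given ridge. The range and monotonicity of the effective regularization in [1] extend to all distributions, while the logarithmic count of peaks does not.

Some limitations remain. We have not optimized the powers of $\kappa$ and of the logarithm in Theorem 2. The sample sizes in the example grow at least exponentially with the number of peaks, and we do not know the smallest possible ones. Finally, our results do not address a ridge that is tuned separately at each sample size.

## A Appendix Guidelines

Appendices B, C and D prove Theorems 1, 2 and 3. Appendix D is independent of the other two.

## B Proof of Theorem 1

Write $z_i=(x_i,y_i)$. For a rule $\alpha\in L^2(\mu^m;\mathbb R^m)$, define
$$W=\sum_i\alpha_i\phi(x_i),\qquad (T\alpha)(z)=\frac1m\sum_i\mathbb E[\alpha_i\mid z_i=z],\qquad Q_m(\alpha)=\frac{\lambda\mathbb E\|\alpha\|^2+\operatorname{Var}W}{m},$$
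where $\operatorname{Var}W=\mathbb E\|W-\mathbb EW\|^2$.

**Definition and bounds.** The form $Q_m$ is the square of an equivalent Hilbert norm, and $T$ is bounded and onto $L^2(\mu)$. The quotient norm is therefore Hilbertian, so
$$\langle a,D_ma\rangle=\min\{Q_m(\alpha):T\alpha=a\}$$
defines a self-adjoint operator. Jensen's inequality gives $\|T\alpha\|^2\le\mathbb E\|\alpha\|^2/m$, and hence $D_m\succeq\lambda I$. The rule $\alpha_i=a(z_i)$ has $\operatorname{Var}W\le m\|a\|^2$, and hence $D_m\preceq(1+\lambda)I$.

**The two formulas.** For each sample,
$$Y^\top(K(X,X)+\lambda I)^{-1}Y=\max_\alpha\big\{2\alpha^\top Y-\lambda\|\alpha\|^2-\|W\|^2\big\}.$$
If $T\alpha=a$, then $\mathbb E\alpha^\top Y=m\langle a,y\rangle$ and $\mathbb EW=m\mathbb E[a\phi]$. In particular, $\|\mathbb EW\|^2=m^2\langle a,\Sigma a\rangle$. Taking expectations and dividing by $m$, we obtain
$$\max_a\big\{2\langle a,y\rangle-\langle a,(m\Sigma+D_m)a\rangle\big\},$$
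which is the first formula. The optimal rule has $T\alpha=(m\Sigma+D_m)^{-1}y$. Since $\hat f_m(x)=\langle\phi(x),W\rangle$, the second formula follows.

**Monotonicity.** Let $\alpha$ be a rule for $m$ points, and draw $m+1$ points. Let $\alpha^{(k)}$ and $W^{(k)}$ result from applying the rule with the $k$th point removed. Put
$$\alpha_i'=\frac1m\sum_{k\ne i}\alpha_i^{(k)},\qquad\text{so that}\qquad W'=\frac1m\sum_{k=1}^{m+1}W^{(k)} .$$
Then $T\alpha'=T\alpha$, and convexity gives $\mathbb E\|\alpha'\|^2\le\frac{m+1}m\mathbb E\|\alpha\|^2$.

Decompose each $W^{(k)}$ into its orthogonal Hoeffding components. The component indexed by a nonempty set $S$ vanishes when $k\in S$, so it occurs for at most $m$ values of $k$. Cauchy–Schwarz in each component gives
$$\operatorname{Var}\sum_kW^{(k)}\le m\sum_k\operatorname{Var}W^{(k)}.$$
Thus $\operatorname{Var}W'\le\frac{m+1}m\operatorname{Var}W$. It follows that $Q_{m+1}(\alpha')\le Q_m(\alpha)$, and so $D_{m+1}\preceq D_m$. ∎

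## C Proof of Theorem 2

In this appendix we divide the kernel and the ridge by $\lambda$, which leaves the predictor unchanged. The ridge is now $1$, $K(x,x)\le\kappa-1$, and $I\preceq D_m\preceq\kappa I$. The mean training objective is
$$\Phi_m=\frac1m\,\mathbb E\,Y^\top(K(X,X)+I)^{-1}Y\in[0,1].$$

### C.1 A Fractional Energy

Fix $\rho\in(0,1)$ and put $\theta=\pi\rho/2$. Write $(1-z)^\rho=1-\sum_{l\ge1}c_lz^l$, where $c_l\ge0$ and $\sum_lc_l=1$. For finitely supported sequences $(f_j)_{j\in\mathbb Z}$ in a real Hilbert space, set
$$(\partial f)_j=f_j-\sum_{l\ge1}c_lf_{j+l},\qquad \mathcal E(f,g)=\sum_j\langle f_j,(\partial g)_j\rangle .$$
Then
$$\mathcal E(f):=\mathcal E(f,f)=\frac12\sum_lc_l\sum_j\|f_j-f_{j+l}\|^2\ge0. \tag{2}$$

**Lemma 1.** *Split $f$ at an integer $k$ into $f_-=f1_{j\le k}$ and $f_+=f1_{j>k}$. Then*
$$\mathcal E(f_+,f_-)=0,\qquad \mathcal E(f_+)\ge\tfrac12\|f_{k+1}\|^2,\qquad |\mathcal E(f_-,f_+)|\le2\sin\theta\sqrt{\mathcal E(f_-)\mathcal E(f_+)} .$$

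*Proof.* The first claim holds because $\partial f_-$ vanishes for $j>k$. For the second, keep only the terms $j=k+1-l$ in (2).

The Fourier multiplier of $\partial$ is $\psi(t)=(1-e^{it})^\rho$, and $|\operatorname{Im}\psi|\le\tan\theta\,\operatorname{Re}\psi$. By the first claim,
$$\mathcal E(f_-,f_+)=\mathcal E(f_-,f_+)-\cos2\theta\;\mathcal E(f_+,f_-).$$
The right side is the bilinear form in $(f_-,f_+)$ with multiplier $\psi-\cos2\theta\,\bar\psi$. Its modulus satisfies
$$|\psi-\cos2\theta\,\bar\psi|^2=4\sin^4\theta\,(\operatorname{Re}\psi)^2+4\cos^4\theta\,(\operatorname{Im}\psi)^2\le4\sin^2\theta\,(\operatorname{Re}\psi)^2 .$$
The quadratic form $\mathcal E(\cdot)$ has multiplier $\operatorname{Re}\psi$, so Cauchy–Schwarz proves the third claim. ∎

### C.2 Oscillation of the Training Objective

**Lemma 2.** *For every problem and $1\le m_0<\dots<m_J$,*
$$\sum_{j=0}^{J-1}(\Phi_{m_{j+1}}-\Phi_{m_j})_+\le15(\kappa-1)\log^2(8J)\,J^{1-\gamma}.$$

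*Proof.* Abbreviate $\Phi_j=\Phi_{m_j}$ and $D_j=D_{m_j}$. Let $a_j=(m_j\Sigma+D_j)^{-1}y$ for $0\le j\le J$, and $a_j=0$ otherwise. By Theorem 1, $\Phi_j=\langle y,a_j\rangle$.

Put $D_{-1}=\kappa I$, $D_{J+1}=I$ and $M_k=(D_k-D_{k+1})/(\kappa-1)\succeq0$. Then
$$D_j=\sum_{k=-1}^J\big(\kappa1_{j\le k}+1_{j>k}\big)M_k. \tag{3}$$
Use $a_{j+1}$ as a trial vector in the variational formula for $\Phi_j$. Since $m_j<m_{j+1}$, this gives
$$\Phi_{j+1}-\Phi_j\le(\kappa-1)\langle a_{j+1},M_ja_{j+1}\rangle. \tag{4}$$
We bound the sum of the right sides using the identity
$$\sum_{j=0}^Jm_j\langle\Sigma a_j,(\partial a)_j\rangle+\sum_{j=0}^J\langle D_ja_j,(\partial a)_j\rangle=\sum_{j=0}^J\langle y,(\partial a)_j\rangle. \tag{5}$$

**The increasing coefficient.** The sequence $m_j$ is a nonnegative combination of steps $1_{j>k}$. With $f=\Sigma^{1/2}a$, each step contributes $\mathcal E(f_+,f)=\mathcal E(f_+)\ge0$. So the first sum in (5) is nonnegative.

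**The decreasing coefficient.** Assume $\rho<\gamma$, so that $\kappa\sin^2\theta<1$. Split $f=M_k^{1/2}a$ at $k$. The $k$th term of (3) contributes
$$\kappa\mathcal E(f_-)+\kappa\mathcal E(f_-,f_+)+\mathcal E(f_+)\ \ge\ (1-\kappa\sin^2\theta)\,\mathcal E(f_+)\ \ge\ \frac{1-\kappa\sin^2\theta}2\langle a_{k+1},M_ka_{k+1}\rangle .$$
Here we used Lemma 1 and completed the square in $\sqrt{\mathcal E(f_-)}$.

**The right side.** It equals $\sum_{j=0}^J\Phi_j(1-\sum_{l\le j}c_l)$. The factors in parentheses are the nonnegative Taylor coefficients of $(1-z)^{\rho-1}$. Since $\Phi_j\le1$, the right side is at most the coefficient of $z^J$ in $(1-z)^{\rho-2}$, which is
$$\prod_{l=1}^J\Big(1+\frac{1-\rho}l\Big)\le eJ^{1-\rho}.$$

Combining these estimates with (4),
$$\sum_j(\Phi_{j+1}-\Phi_j)_+\le\frac{2e(\kappa-1)J^{1-\rho}}{1-\kappa\sin^2\theta}.$$
Take $\rho=(1-\epsilon)\gamma$ with $\epsilon=1/\log(8J)$, so that $J^{1-\rho}\le eJ^{1-\gamma}$. The ratio $\sin((1-\epsilon)t)/\sin t$ increases on $(0,\pi/2]$. Hence (1) gives $1-\kappa\sin^2\theta\ge\sin^2(\pi\epsilon/2)\ge\epsilon^2$. As $2e^2<15$, the lemma follows. ∎

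### C.3 Reducing the Test Error to the Training Objective

Fix $0\le m_0<\dots<m_J$. For $v\in\mathbb R^{J+1}$, let $\mathrm{TV}(v)=\sum_j|v_j-v_{j-1}|\le2J\|v\|_\infty$. Markov's inequality, applied to signed sums of the increments, shows that an $\mathbb R^{J+1}$-valued polynomial $P$ of degree at most $l$ satisfies
$$\sup_{[0,b]}\mathrm{TV}(P')\le\frac{2l^2}b\sup_{[0,b]}\mathrm{TV}(P). \tag{6}$$
Put $L=\lceil\log_2(8\kappa J)\rceil$.

Let $s\in(0,1)$ and $\tau\in[0,1]$. Give each sample an independent weight $\omega$, equal to $s$ with probability $\tau$ and to $1$ otherwise. The features $\sqrt\omega\,\phi(x)$ and labels $\sqrt\omega\,y$ satisfy the same normalization as before. With $\Omega=\operatorname{diag}(\omega_i)$, their training objective at sample size $m_j+1$ is
$$F_j(\tau,s)=\frac1{m_j+1}\,\mathbb E\,Y^\top\big(K(X,X)+\Omega^{-1}\big)^{-1}Y .$$
The variation of a $[0,1]$-valued sequence is at most one plus twice its total ascent. Lemma 2 therefore gives
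$$\mathrm{TV}(F(\tau,s))\le A:=C\kappa L^2J^{1-\gamma},\qquad\text{with }A\ge1. \tag{7}$$

**Differentiating in $\tau$.** Let $G=(K(X,X)+s^{-1}I)^{-1}$ and $\Delta=s^{-1}I-\Omega^{-1}$. Then
$$(K(X,X)+\Omega^{-1})^{-1}=\sum_{l\ge0}G(\Delta G)^l.$$
The $l$th term has norm at most $s(1-s)^l$, and each of its monomials involves at most $l$ weights. Thus $F=\sum_lF^{(l)}$, where $F^{(l)}$ is a polynomial in $\tau$ of degree at most $l$ with $\mathrm{TV}(F^{(l)})\le2Jse^{-sl}$ on $[0,1]$.

Let $l_0=\lceil2s^{-1}\log(8J)\rceil$. Apply (6) to $\sum_{l\le l_0}F^{(l)}$, and separately to each later term. By (7), the vector $g(s)=\partial_\tau F(0,s)$ satisfies
$$\mathrm{TV}(g(s))\le2l_0^2A+8J\sum_{l>l_0}l^2se^{-sl}\le Cs^{-2}L^2A. \tag{8}$$

**Identifying the derivative.** By symmetry, $g_j(s)$ is the expected change in $Y^\top(K(X,X)+\Omega^{-1})^{-1}Y$ when the weight of one point $(x,y)$ changes from $1$ to $s$ and all other weights equal $1$.

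Let $X'$ denote the other $m_j$ points, and let $r=y-\hat f_{m_j}(x)$ be the residual of the predictor trained on them. Put
$$q=K(x,x)-K(x,X')(K(X',X')+I)^{-1}K(X',x)\in[0,\kappa-1].$$
By the Schur complement formula, a point of weight $\omega$ adds $r^2/(\omega^{-1}+q)$ to the quadratic form. Therefore
$$g_j(s)=\mathbb E\Big[r^2\Big(\frac s{1+sq}-\frac1{1+q}\Big)\Big],\qquad g_j'(0)=\mathbb Er^2=\mathrm{Err}(m_j).$$
Also, $r/(1+q)$ is a coordinate of $(K(X,X)+I)^{-1}Y$, a vector of norm at most $\|Y\|$. By exchangeability, $\mathbb Er^2\le\kappa^2$.

**Differentiating in $s$.** Let $P$ be the degree-$L$ Taylor polynomial of $g$ at zero, and let $s_1=1/(2\kappa)$. On $[0,s_1]$ we have $\|g-P\|_\infty\le\kappa^2s_12^{-L}$, so $\mathrm{TV}(g-P)\le1$.

Put $S=\sup_{[0,s_1]}\mathrm{TV}(P)$ and $s_0=s_1/(4L^2)$. By (6), $\mathrm{TV}(P)$ changes by at most $S/2$ on $[0,s_0]$. Hence (8) gives
$$S\le2\sup_{[s_0,s_1]}\mathrm{TV}(P)\le C\kappa^2L^6A .$$
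A final use of (6) yields $\mathrm{TV}(P'(0))\le4\kappa L^2S\le C\kappa^4L^{10}J^{1-\gamma}$. Since $P'(0)=(\mathrm{Err}(m_j))_j$, Theorem 2 follows. ∎

## D Proof of Theorem 3

### D.1 Reducing Kernel Regression to Weighted Least Squares

Let $\mathcal C$ be a finite set of populations with probabilities $\pi_c>0$, and let $y\in\mathbb R^{\mathcal C}$. Suppose that for stages $i=0,\dots,I$ we are given:

- weights $\beta^{(i)}\in\{1/\kappa,1\}^{\mathcal C}$, nondecreasing in $i$;
- subspaces $V^{(0)}\subseteq\dots\subseteq V^{(I)}\subseteq\mathbb R^{\mathcal C}$.

Let $r_i$ minimize $\sum_c\pi_c\beta^{(i)}(c)r(c)^2$ over $r\in y-V^{(i)}$. Put $R_i=\sum_c\pi_cr_i(c)^2$.

**Lemma 3.** *Fix a profile, either of its kernels, and $\epsilon>0$. There are a finitely supported problem on a sphere, with labels of the form $\pm y(c)$, and sample sizes $m_0<\dots<m_I$ such that $|\mathrm{Err}(m_i)-R_i|\le\epsilon$ for all $i$.*

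*Proof.* Choose a basis $(v_k)$ of $V^{(I)}$ that contains a basis of each $V^{(i)}$. Let $i(k)$ be the first stage whose subspace contains $v_k$. Let $i(c)$ be the first stage with $\beta^{(i)}(c)=1$, or $I+1$ if there is none.

We use two integers $N$ and $T$, and let first $N\to\infty$ and then $T\to\infty$. Set
$$m_i=NT^{2i+1},\qquad \psi(c)=\Big(\frac{v_k(c)}{\sqrt{\hat h_1^2NT^{2i(k)}}}\Big)_k .$$
Draw $c\sim\pi$, a uniform cell $\ell\in\{1,\dots,NT^{2i(c)}\}$ and a uniform sign $\sigma$. The label is $\sigma y(c)$, and the input is the unit vector
$$x=\Big(\sigma\psi(c),\ \sqrt{1-\|\psi(c)\|^2}\;\mathbf e_{c\ell}\Big),$$
where the $\mathbf e_{c\ell}$ are orthonormal.

**Replacing the kernel.** Inputs in different cells have inner product $O(1/N)$. Inputs in the same cell have inner product $1-O(1/N)$. Consequently $h(x^\top x')$ differs from
$$K_0=1_{\{(c,\ell)=(c',\ell')\}}+\hat h_1^2\sigma\sigma'\psi(c)^\top\psi(c')$$
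by $O(N^{-2})$ in the first case and $O(N^{-1})$ in the second.

There are $O(N)$ atoms $(c,\ell,\sigma)$, each of probability $O(1/N)$. By row sums, the two kernel matrices on the atoms have operator norm $O(1)$ and differ by $O(1/N)$. With probability tending to one, no atom is sampled more than $\log N$ times. The resolvent identity then shows that the two predictors differ by $o(1)$ in $L^2$.

Both test errors are $O(1)$ for every sample. Indeed, the predictors have squared RKHS norm $O(N)$, and the integral operators have norm $O(1/N)$. It therefore suffices to find the limit in probability of the test error for $K_0$.

**Solving the problem for $K_0$.** The predictor has the form $\sigma\sum_kw_kv_k(c)+b_{c\ell}$, with penalty
$$\lambda\Big(\sum_{c,\ell} b_{c\ell}^2+N\sum_kT^{2i(k)}w_k^2\Big).$$
Put $r=y-\sum_kw_kv_k$. In a cell with $Z$ samples whose signs sum to $S$, the optimal coefficient is $b_{c\ell}=r(c)S/(Z+\lambda)$. The resulting cost of that cell is $r(c)^2\big(Z-S^2/(Z+\lambda)\big)$.

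At sample size $m_i$, the count in a cell of population $c$ tends to a Poisson variable $Z_c$ of mean $\pi_cT^{2i+1-2i(c)}$. Any two cells are asymptotically independent and have bounded moments, so averages over cells converge in probability. We also have $\mathbb E[S^2\mid Z]=Z$. Hence the objective, divided by $m_i$, tends to
$$\sum_c\pi_c\Big(1-\mathbb E\frac1{Z_c+1+\lambda}\Big)r(c)^2+\lambda\sum_kT^{2i(k)-2i-1}w_k^2. \tag{9}$$
The test error tends to
$$\sum_c\pi_c\,r(c)^2\Big(1+\mathbb E\frac{Z_c}{(Z_c+\lambda)^2}\Big), \tag{10}$$
evaluated at the minimizer of (9). There is no cross term, because the sign of the test point is independent of its cell.

Now let $T\to\infty$. The Poisson mean tends to infinity if $i(c)\le i$, and to zero otherwise. So the weight in (9) tends to $\beta^{(i)}(c)$, and the expectation in (10) tends to zero. The penalty on $w_k$ tends to zero if $i(k)\le i$, and to infinity otherwise. Since the $v_k$ are linearly independent, the residual tends to $r_i$, and (10) tends to $R_i$.

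Finally, embed the resulting finite problem in a larger dimension $d$. As $d\to\infty$, we have $P_k(t)\to t^k$ and $|P_k|\le1$. The conclusion therefore also holds for the Legendre kernel. ∎

### D.2 An Exactly Solvable Family

Put $\nu=\gamma/2\in(0,1/2)$, so that $\sin\pi\nu=\kappa^{-1/2}$. For $t\in[0,1]$, define functions of $u\in(0,1)$ by
$$\beta_t(u)=1_{u<t}+\kappa^{-1}1_{u>t},\qquad e_t(u)=\sqrt{\frac{\sin\pi\nu}{\pi\beta_t(u)}}\;\big(u(1-u)\big)^{-\nu/2}\,|u-t|^{\nu-1/2}.$$

**Lemma 4.** *If $0\le s\le t\le1$, then $\int_0^1\beta_te_te_s=1$. Moreover, $\|e_t\|_2^2$ lies in $[1,\kappa]$ and is nonincreasing in $t$.*

*Proof.* Consider
$$F(z)=z^{-\nu}(z-s)^{\nu-1/2}(z-t)^{\nu-1/2}(z-1)^{-\nu}.$$
The exponents sum to $-1$, so $F$ is analytic off $[0,1]$ and $F(z)\sim1/z$ at infinity. At most three of the branch points coincide, so all singularities are integrable. Shrinking a large circle onto the segment gives
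$$-\frac1\pi\int_0^1\operatorname{Im}F(u+i0)\,du=1 .$$
On $(t,1)$, $(s,t)$ and $(0,s)$, the argument of $F(u+i0)$ is $-\pi\nu$, $-\pi/2$ and $-\pi(1-\nu)$, respectively. The factor $\sqrt{\beta_t/\beta_s}$ equals $1/\sin\pi\nu$ on $(s,t)$ and $1$ elsewhere. Thus
$$-\frac1\pi\operatorname{Im}F=\frac{\sin\pi\nu}\pi\sqrt{\beta_t/\beta_s}\,|F|=\beta_te_te_s,$$
which proves the identity.

Taking $s=t$ gives $\|e_t\|_2^2=\kappa-(\kappa-1)\int_0^t\beta_te_t^2$. The last integral lies in $[0,1]$ and equals
$$\frac{\sin\pi\nu}\pi\,t^\nu\int_0^1v^{-\nu}(1-tv)^{-\nu}(1-v)^{2\nu-1}dv,$$
which increases with $t$. ∎

Fix $J$, put $t_j=j/J$, and let $\mathcal A_j$ be the affine hull of $e_{t_0},\dots,e_{t_j}$. For $i=0,\dots,2J$, define
$$\varphi_i=\min\Big\{\int_0^1\beta_{t_{\lceil i/2\rceil}}e^2:\ e\in\mathcal A_{\lfloor i/2\rfloor}\Big\},$$
and let $e^{(i)}$ be the minimizer. Thus the weights increase at odd stages and the affine space grows at even stages.

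By Lemma 4, $\int\beta_{t_j}e_{t_j}e=1$ for every $e\in\mathcal A_j$. Cauchy–Schwarz then gives
$$\varphi_{2j}=1,\qquad e^{(2j)}=e_{t_j},$$
and also
$$\frac1{\varphi_{2j+1}}\le\int_0^1\frac{\beta_{t_j}^2e_{t_j}^2}{\beta_{t_{j+1}}}=1-\Big(1-\frac1\kappa\Big)\int_{t_j}^{t_{j+1}}\beta_{t_j}e_{t_j}^2 .$$
Since $u(1-u)\le1$ and $\sin\pi\nu\ge2\nu$, the last integral is at least $\frac{\sin\pi\nu}{2\pi\nu}J^{-2\nu}\ge J^{-\gamma}/\pi$. Writing $\vartheta_i=1/(1+\varphi_i)$, we conclude that
$$\vartheta_{2j}=\frac12,\qquad \vartheta_{2j+1}\le\frac12-\frac\delta4,\qquad\text{where }\delta=\frac{J^{-\gamma}}{\pi(1+\lambda)}. \tag{11}$$

### D.3 Reading the Oscillation in the Test Error

We work in $\mathbb R^3\oplus L^2[0,1]$, and give the three new coordinates the weights $(1,1,1/\kappa)$ at every stage. The vectors
$$p_1=\tfrac13(2,2,-\sqrt\kappa),\qquad p_2=\tfrac13(2,-1,2\sqrt\kappa),\qquad p_3=\tfrac13(-1,2,2\sqrt\kappa)$$
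are orthonormal for these weights. Without the weights, $p_2^\top p_3=\frac49(\kappa-1)$.

At stage $i$, use the weight $\beta_{t_{\lceil i/2\rceil}}$ on $L^2[0,1]$ and the subspace
$$V^{(i)}=\operatorname{span}\big\{(p_1,0),\ (p_2,e_{t_j}):j\le i/2\big\}.$$
Consider two labels, both with zero component in $L^2[0,1]$:
$$y^+=4p_1+p_2+p_3=(3,3,0),\qquad y^-=-p_2+p_3=(-1,1,0).$$
The $p_1$ component is fitted exactly. If the fit has coefficient $\vartheta$ along $p_2$, its least weighted error is $1+(\pm1-\vartheta)^2+\vartheta^2\varphi_i$. The optimum is $\vartheta=\pm\vartheta_i$, and the residual is
$$\big(p_3\pm(1-\vartheta_i)p_2,\ \mp\vartheta_ie^{(i)}\big).$$
Let $R_i^\pm$ be its unweighted squared norm. Then
$$R_i^+-R_i^-=\frac{16}9(\kappa-1)(1-\vartheta_i),\qquad R_{2j}^\pm=\big\|p_3\pm\tfrac12p_2\big\|^2+\tfrac14\|e_{t_j}\|_2^2. \tag{12}$$

**Extracting the peaks.** Put $H=(\kappa-1)\delta/9$. By (11) and (12), for each $j<J$ at least one of the two labels satisfies $|R_{2j+1}-R_{2j}|\ge2H$. We can therefore fix one label and a set $\mathcal J$ of at least $J/4$ such indices at which the differences all have the same sign.

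Let $j<j'$ be consecutive elements of $\mathcal J$ with $|R_{2j'}-R_{2j}|\le H$.

- If the sign is positive, the stages $(2j,2j+1,2j')$ form a peak of height $H$.
- If the sign is negative, the stages $(2j+1,2j',2j'+1)$ form a peak of height $H$.

Different pairs give disjoint intervals. By (12) and Lemma 4, $R_{2j}$ is monotone in $j$ with total change at most $(\kappa-1)/4$. So at most $(\kappa-1)/(4H)=9/(4\delta)$ consecutive pairs fail the condition.

With $J=8n$, the number of peaks is at least
$$2n-1-\frac{9\pi}4(1+\lambda)(8n)^\gamma .$$
Since $\gamma<1$, this is at least $n$ for $n\ge n_0(\lambda)$. When $\lambda\le1$ we have $\gamma\le1/2$, and $n_0$ is an absolute constant.

**Returning to the sphere.** On each interval $(t_j,t_{j+1})$, choose an orthonormal basis for the span of the restrictions of $e_{t_0},\dots,e_{t_J}$. Together with the coordinate vectors of $\mathbb R^3$, these form a finite orthonormal set $\mathcal C$. Its span contains every vector used above, and all the weights are diagonal in it.

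Give each of the first two coordinates of $\mathbb R^3$ probability $1/3$, and divide the remaining mass equally among the other elements of $\mathcal C$. The map $v\mapsto(\langle v,c\rangle/\sqrt{\pi_c})_{c\in\mathcal C}$ puts us in the setting of Lemma 3 with the same values $R_i$.

The labels have absolute value at most $3\sqrt3$. Dividing them by $3\sqrt3$ leaves peaks of height
$$\frac H{27}=\frac{(8n)^{-\gamma}}{243\pi\,\lambda(1+\lambda)}>\frac{n^{-\gamma}}{6400\,\lambda(1+\lambda)} .$$
We now apply Lemma 3 with $\epsilon$ small enough to preserve this strict inequality.

The labels vanish outside the first two populations. On those two, $p_1$ is nonzero, so $\psi(c)\ne0$ and the input determines the sign $\sigma$. The labels are therefore a function of the input. This proves Theorem 3. ∎
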